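# Optimal testers for error probability: a tight small-threshold bound for regular models of quantum states and processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the probability of a large estimation error can decrease when the whole experiment is optimized, in the limit of a small error threshold. The result covers smooth multiparameter models of full rank states, processes, POVMs and instruments, and analytic models of states of constant rank. The dimension is finite and the loss function has a positive definite Hesse matrix. The optimal rate is given by single-use Fisher matrices that interpolate between those of the symmetric and the right logarithmic derivative. No sequence of testers chosen independently of the threshold guarantees a better rate outside a null set of parameters, even with collective measurements, adaptive control or indefinite causal order. A two-stage maximum likelihood scheme comes arbitrarily close to the rate at every interior point. For tomography of an arbitrary full rank object the right logarithmic derivative gives the answer. For general models we show by example that the intermediate matrices are needed.

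## I. Introduction

An experiment that estimates a quantum state or process can be judged by its average error, or by how rarely it makes a large error. The second criterion is the relevant one when a device is to be certified with high confidence. In both cases one would like to know how well the best possible apparatus performs, since this is the standard against which an actual apparatus should be measured.

For the average error, or *risk function*, much is known. The limit for states is the Holevo bound [1], which collective measurements attain asymptotically [2]. For processes the one-parameter limit is known [3–5]. For several parameters there are bounds from the right logarithmic derivative (RLD) [6], recent work on their attainability [7], and conic programs for a finite number of uses [8].

The theory of *error probability* goes back to Bahadur [9]. Sugiyama, Turner and Murao [10] showed that, for a fixed tester with Fisher matrix $F$ and a loss function with Hesse matrix $H$, the best rate of decrease is $1/\sigma_1(\sqrt H F^{-1}\sqrt H)$. Here $\sigma_1$ is the maximal eigenvalue. They observed that substituting a quantum Fisher matrix gives a bound that is in general unattainable, and left the optimal tester as an open problem.

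Earlier results on this problem concern special models. For one-parameter families of states, Hayashi [11] proved that the symmetric logarithmic derivative (SLD) gives the optimal rate among estimators obeying a uniformity condition. For the family of all states, Keyl [12] found the rate function of a covariant measurement, and Grootveld *et al.* [13] recently proved it optimal among covariant protocols. Meyer *et al.* [14] bounded the rate at a fixed threshold and determined it for commuting families. These results do not give the optimal rate for a general multiparameter model of states, or for processes.

In this paper we find that rate for the regular models specified in section II. For states it is obtained by putting Yamagata's $\beta$ Fisher matrices [15] in place of $F$ and taking the least favorable $\beta$. For processes we introduce the corresponding matrices and also optimize over one input state. The main difficulty is the converse. An exponential bound on the error probability says nothing about fluctuations of order $1/\sqrt N$, so the Cramér–Rao and Holevo inequalities cannot be applied. We use subharmonic functions instead.

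Section II describes models and testers, and section III introduces the rates and Fisher matrices. Section IV gives the main theorem, its consequences and examples. We discuss its scope in section V and summarize in section VI. The proof is in the Appendix.

## II. Overview of quantum testers

A process $\mathcal E$ between finite dimensional spaces is represented by its Choi matrix
$$C=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|),\qquad C\ge0,\quad \mathrm{Tr}_{\rm out}C=I .$$
A state is a process with a one-dimensional input. POVMs and instruments are processes whose output contains a classical register, so that $C$ is block diagonal. For an operator $\tau$ on the first factor, we also write $\tau$ for $\tau\otimes I$.

Let $\Theta\subset\mathbf R^k$ be compact, with nonempty interior $\Theta^o$. A *model* is a continuous injective map $\theta\mapsto C_\theta$ on $\Theta$. We call it *regular* if it is continuously differentiable on $\Theta^o$, the derivatives $\partial_1C,\dots,\partial_kC$ are linearly independent there, and one of the following holds on $\Theta^o$.

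* **(A)** $C_\theta$ is positive definite.
* **(B)** $C_\theta=\rho_\theta$ is a state of constant rank that depends real-analytically on $\theta$.

The loss function $\Delta\ge0$ is continuous on $\Theta\times\Theta$ and vanishes exactly on the diagonal. We assume that it is twice continuously differentiable near the diagonal of $\Theta^o\times\Theta^o$, and that
$$H_\theta:=\nabla_{\theta'}\nabla_{\theta'}\Delta(\theta',\theta)|_{\theta'=\theta}>0 .$$

An experiment with $N$ uses of the unknown object, together with its data processing, is described by a *tester* $T_N$. This is a measure on $\Theta$ with positive semidefinite values such that
$$\mathrm{Tr}[T_N(\Theta)\,C_1\otimes\cdots\otimes C_N]=1\tag{1}$$
for all processes $C_1,\dots,C_N$. The estimate $\hat\theta$ has distribution $P^{(N)}_\theta(\cdot)=\mathrm{Tr}[T_N(\cdot)C_\theta^{\otimes N}]$.

For states, $T_N$ is an arbitrary collective POVM. For processes, the definition includes adaptive circuits with quantum memory and strategies without a definite causal order [16]. A tester is *parallel* if it prepares one probe state, applies all uses at once, and measures.

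## III. Overview of rates and Fisher matrices

For a sequence of testers $T=(T_1,T_2,\dots)$ define
$$R_T(\theta,\epsilon):=\varliminf_{N\to\infty}\frac{-1}N\log P^{(N)}_\theta\big(\Delta(\hat\theta,\theta)>\epsilon^2\big),\qquad r_T(\theta):=\varliminf_{\epsilon\to0}\frac{R_T(\theta,\epsilon)}{\epsilon^2}.\tag{2}$$
As in [10, 11], the same sequence is used for every threshold $\epsilon$.

For $0\le\beta<1$ put $p=(1+\beta)/2$ and $q=(1-\beta)/2$. Let a state $\rho_\theta$ have eigenvalues $\rho_i$. Its $\beta$ Fisher matrix [15] is the Hermitian matrix given in the eigenbasis by
$$a^\dagger F^\beta_\theta a=\sum_{\rho_i+\rho_j>0}\frac{|(a\cdot\partial\rho)_{ij}|^2}{p\rho_i+q\rho_j},\qquad a\in\mathbf C^k .\tag{3}$$
The value $\beta=0$ gives the SLD Fisher matrix. At full rank, the limit $\beta\to1$ gives the RLD Fisher matrix.

We extend this to processes in case (A). Let $\mathcal K$ be the space of complex matrices $D$ with $\mathrm{Tr}_{\rm out}D=0$. For a density matrix $\tau>0$ on the input, define
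$$a^\dagger F^\beta_\theta(\tau)a:=\min_{\substack{D_\pm\in\mathcal K\\ D_++D_-=a\cdot\partial C}}\mathrm{Tr}\,\tau\Big[\frac1pD_+^\dagger C^{-1}D_++\frac1qD_-C^{-1}D_-^\dagger\Big].\tag{4}$$
For states $\tau=1$, and minimizing entry by entry recovers Eq. (3). In case (B) we use Eq. (3) as the definition. In both cases the matrices are positive definite.

## IV. Main result and analysis

### A. Main theorem

For $\theta\in\Theta^o$ define
$$r^*(\theta):=\sup_{\tau>0}\ \inf_{0\le\beta<1}\ \frac1{\sigma_1\big(\sqrt{H_\theta}\,F^\beta_\theta(\tau)^{-1}\sqrt{H_\theta}\big)} .\tag{5}$$

**Theorem 1.** *Consider a regular model and a loss function as in section II.*

*(i) Every sequence of testers satisfies $r_T(\theta)\le r^*(\theta)$ for Lebesgue almost every $\theta\in\Theta^o$.*

*(ii) For every $\eta>0$ there is a sequence of testers with $r_T(\theta)\ge(1-\eta)r^*(\theta)$ for all $\theta\in\Theta^o$. It consists of a pilot experiment, repetitions of a parallel tester of finite block size selected by the pilot, and maximum likelihood estimation.*

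The proof rests on six lemmas. Lemma 1 rewrites $r^*$ in two dual ways. Lemma 2 constructs the block testers from the first expression, and Lemma 3 assembles them to prove (ii).

Lemmas 4 and 5 show that a rate guaranteed on a set of positive measure bounds the moment generating function of the estimate near a density point. Using the second expression for $r^*$, we extend the logarithm of that function to a subharmonic function on a strip. One edge of the strip follows the model and is controlled by the assumed rate. The other edge is controlled by Eq. (1). The Phragmén–Lindelöf inequality of Lemma 6 compares the two edges and gives (i).

### B. Meaning of the bound

Equation (5) says that $r^*$ is the supremum of those $r$ for which some $\tau$ satisfies
$$rH_\theta\le F^\beta_\theta(\tau)\quad\text{for all }\beta .$$
Thus the $\beta$ Fisher matrices account for every constraint on the rate. Quantum feedback and indefinite causal order bring no gain over the scheme of (ii), except on a null set.

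For states, keeping only $\beta=0$ gives the quantum Fisher bound of [10]. Since $F^\beta\ge F^0/(1+\beta)$, that bound overstates the optimal rate by at most a factor of two.

For tomography without prior information the formula simplifies.

**Corollary.** *Suppose that $\Theta^o$ parametrizes all full rank states, processes, POVMs or instruments of given dimensions and number of outcomes. Put*
$$F^{R}_\theta(\tau)_{jl}=\mathrm{Tr}[\tau\,\partial_jC\,C^{-1}\partial_lC].$$
*Then $r^*$ is the value of the semidefinite program*
$$r^*(\theta)=\max\{r;\ F_\theta^R(\tau)\ge rH_\theta,\ \tau\ge0,\ \mathrm{Tr}\,\tau=1\}.\tag{6}$$

**Proof:** Deleting the off-diagonal blocks of $D_\pm$ does not increase the expression in Eq. (4). Every block diagonal element of $\mathcal K$ has the form $a\cdot\partial C$. Hence
$$(F^\beta)^{-1}=p\,(F^R)^{-1}+q\,\overline{(F^R)^{-1}} .$$
The function $\sigma_1$ is convex and invariant under complex conjugation, so the infimum in Eq. (5) is the limit $\beta\to1$. $\square$

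### C. Relation to risk functions

For a fixed tester, the risk and the error probability are governed by the trace and the maximal eigenvalue of one matrix [10]. A similar relation holds for optimal testers.

For states, let $Z$ be the complex covariance matrix of locally unbiased observables. The Holevo bound is the minimum of $\mathrm{tr}[\sqrt HV\sqrt H]$ over such observables and real $V\ge Z$. Lemma 1 shows that $1/r^*$ is the infimum of $\sigma_1(\sqrt HV\sqrt H)$ over the same set.

Connections between the Holevo bound and families of Fisher matrices were found by Yamagata [15] and by Yamaguchi and Tajima [17]. We claim no novelty for this algebraic step in the case of states.

### D. Examples

*One qubit.* Take the Bloch vector $s$ as parameter and $\Delta=\|s'-s\|^2/4$. The eigenvalues of $(F^R)^{-1}$ are $1-\|s\|^2$ and $1\pm\|s\|$, so $r^*=2/(1+\|s\|)$. At $\|s\|=0.7$, the value studied in [10], this is $1.18$. The best oriented 6-state POVM has rate $0.80$, while the SLD bound is $2$.

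*A detector.* Take a two-outcome POVM $\{\Pi,I-\Pi\}$ in dimension $d$, with $0<\Pi<I$ and $\Delta=\mathrm{Tr}(\Pi'-\Pi)^2$. Up to a transposition, $F^R$ is the form $\mathrm{Tr}\,\tau D^\dagger[\Pi(I-\Pi)]^{-1}D$ on $d\times d$ matrices $D$. So $\tau=I/d$ is optimal in Eq. (6), and
$$r^*=\frac1{2d\,\sigma_1\big(\Pi(I-\Pi)\big)} .$$

*An intermediate $\beta$.* Take a product of two qubits with Bloch vectors $(\theta_1,\theta_2,0.9)$ and $(\theta_1,\theta_2,-0.4)$, and let $H=I$. At $\theta=0$ the eigenvalues of $F^\beta$ are
$$\frac1{1\pm0.9\beta}+\frac1{1\mp0.4\beta}.$$
The minimum is $r^*=25/13$, reached at $\beta=1/3$. The SLD and RLD values are $2$ and $125/57$. By continuity, both are too large throughout a neighborhood of $\theta=0$.

*Pure states.* Take an analytic model $\psi_\theta$ with the loss $1-|\langle\psi_{\theta'}|\psi_\theta\rangle|^2$. Put
$$\Gamma_{jl}=4\langle\partial_j\psi|(I-|\psi\rangle\langle\psi|)|\partial_l\psi\rangle,\qquad b=\big\|(\mathrm{Re}\,\Gamma)^{-1/2}(\mathrm{Im}\,\Gamma)(\mathrm{Re}\,\Gamma)^{-1/2}\big\| .$$
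Then $H=\mathrm{Re}\,\Gamma/2$ and $4F^\beta=\bar\Gamma/p+\Gamma/q$, so
$$r^*=\inf_\beta\frac12\Big(\frac{1+b}p+\frac{1-b}q\Big)=1+\sqrt{1-b^2}.$$
The optimal $\beta$ is intermediate whenever $0<b<1$. The same function of $b$ occurs in Matsumoto's formula for the risk [18].

## V. Discussion

### A. The exceptional set

Part (i) assumes no unbiasedness, covariance or uniformity in $\theta$. The null set therefore cannot be removed. Already for one parameter, collective measurements can beat the SLD rate at a preassigned point [11].

### B. Order of limits

Our converse uses the performance of one sequence of testers at all small thresholds and all large $N$. It makes no assertion about testers redesigned for each threshold, or about upper limits in Eq. (2). The block sizes in (ii) depend on $\eta$, and we do not know whether $\eta=0$ is always possible.

### C. Effect of rank and of the loss function

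Case (B) treats rank deficient states when the rank is known. Boundary points of a model of varying rank, and rank deficient processes, are not covered. Neither are losses without a Hesse matrix, such as the squared trace distance on all states in dimension three or more.

## VI. Summary

For regular models and losses with a positive definite Hesse matrix, we found the optimal small-threshold rate of the error probability. It is given by Eq. (5), which involves a single use of the unknown object. Every threshold-independent sequence of testers obeys the bound almost everywhere, and a two-stage scheme approaches it at every interior point. The rate of a given apparatus, computed as in [10], can thus be compared with a tight limit.

## Appendix: Proof of main theorem

When working at one parameter value, we change coordinates linearly so that $H=I$ there, and omit the subscript $\theta$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

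### 1. Three lemmas for attainability

First, we rewrite $r^*$. For a complex matrix $Y$ on the input and output spaces, define the Hermitian form
$$\mathcal N(Y):=\mathrm{Tr}[\tau^{-1}Y^\dagger CY]-\mathrm{Tr}[\tau^{-1}y^\dagger y],\qquad y:=\mathrm{Tr}_{\rm out}(CY).$$
Call Hermitian matrices $Y_1,\dots,Y_k$ *unbiased* if $\mathrm{Tr}[Y_j\partial_lC]=\delta_{jl}$. Define their matrix $Z$ by $w^\dagger Zw=\mathcal N(\sum_jw_jY_j)$.

**Lemma 1.** *(a) $1/r^*=\inf\sigma_1(Z)$, the infimum being over $\tau>0$ and unbiased $Y_j$.*

*(b) In case (A), $r^*$ is the infimum of $\|M\|$ over the finite sums*
$$M=\sum_i\mathrm{Tr}_{\rm out}\Big[\frac1{p_i}D_{i+}^\dagger C^{-1}D_{i+}+\frac1{q_i}D_{i-}C^{-1}D_{i-}^\dagger\Big],\tag{A1}$$
*where the $\beta_i\in(0,1)$ are distinct, $D_{i\pm}\in\mathcal K$, $D_{i+}+D_{i-}=a_i\cdot\partial C$, and $\sum_i|a_i|^2=1$.*

*(c) $r^*$ is upper semicontinuous on $\Theta^o$.*

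**Proof:** (a) Completing the square shows that $\mathcal N(Y)$ is the minimum of $\mathrm{Tr}[\tau^{-1}(Y-y')^\dagger C(Y-y')]$ over input operators $y'$. These operators form the annihilator of $\mathcal K$. So, under the pairing $\mathrm{Tr}[Y^\dagger D]$, the form $\mathcal N$ is dual to the form $\mathrm{Tr}[\tau D^\dagger C^{-1}D]$ on $\mathcal K$. The dual of an infimal convolution is the sum of the duals, and therefore
$$w^\dagger(F^\beta)^{-1}w=\min\{p\,\mathcal N(Y)+q\,\mathcal N(Y^\dagger);\ \mathrm{Tr}[Y\partial_jC]=w_j\}.\tag{A2}$$
In case (B), Eq. (A2) follows directly from Eq. (3), because $\partial_j\rho$ is traceless and its block on $\ker\rho$ vanishes.

Fix $\tau$ and put $\lambda=\sup_\beta\sigma_1((F^\beta)^{-1})$. Taking $Y=\sum w_jY_j$ in Eq. (A2) gives $\lambda\le\sigma_1(Z)$. For the reverse inequality, Sion's minimax theorem gives
$$\inf_Y\sigma_1(Z)=\max_W\inf_Y\mathrm{tr}[WZ],$$
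where $W$ runs over $k\times k$ density matrices.

Write $W=S^{1/2}(I+iJ)S^{1/2}$, with $S=\mathrm{Re}\,W$ and $J$ a real antisymmetric contraction on the range of $S$. The normal form of $J$ gives
$$W=\sum_i(p_iw_iw_i^\dagger+q_i\bar w_i\bar w_i^\dagger),\qquad\sum_i|w_i|^2=1,\quad \beta_i\in[0,1].$$
A one-dimensional block has $w_i$ real and $\beta_i=0$. The nonzero vectors among $\mathrm{Re}\,w_i$ and $\mathrm{Im}\,w_i$ are linearly independent.

Because of this independence, we can choose unbiased $Y_j$ so that every $\sum_j(w_i)_jY_j$ is a minimizer in Eq. (A2) for $(w_i,\beta_i)$. For a one-dimensional block the minimizer can be taken Hermitian. Each minimum is at most $\lambda|w_i|^2$. For $\beta_i=1$ this follows by letting $\beta\to1$ in $p\min\mathcal N\le\lambda|w_i|^2$. Hence $\inf_Y\mathrm{tr}[WZ]\le\lambda$.

(b) By definition, $r^*=\sup_{\tau>0}\inf_M\mathrm{Tr}[\tau M]$, where $M$ runs over the one-term expressions (A1). The inner infimum is concave in $\tau$, so singular $\tau$ can be admitted without changing the supremum. By the minimax theorem, $r^*$ is the infimum of $\|M\|$ over convex combinations. Absorb the weights into $a_i$ and $D_{i\pm}$, and perturb the $\beta_i$ to make them distinct and positive.

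(c) In case (A), fix $\beta_i,a_i,D_{i-}$ and put $D_{i+}=a_i\cdot\partial C_\theta-D_{i-}$. By (b), $r^*$ is the infimum of the continuous functions $\|M_\theta\|/\sum_ia_i^\dagger H_\theta a_i$. In case (B), Eq. (5) is already an infimum of continuous functions. $\square$

Second, we construct the block testers. The ancilla that removes the commutators is Holevo's device [1]. The probe is a truncated analogue of a two-mode squeezed state. For probes correlated across uses in risk problems, see [4, 7].

**Lemma 2.** *If $0<r<r^*(\theta)$, then for some $m$ there is a parallel experiment with $m$ uses and finitely many outcomes whose classical Fisher matrix at $\theta$ satisfies $F>mrH$.*

**Proof:** Choose $r'\in(r,r^*)$. By Lemma 1(a), choose $\tau$ and unbiased $Y_j$ with $Z<I/r'$.

*Step 1: the probe.* Put
$$|\psi\rangle=(\sqrt\tau\otimes I)\sum_i|ii\rangle,\qquad X_j=\tau^{-1/2}Y_j\tau^{-1/2},\qquad B_j=\mathcal E^\dagger(X_j),$$
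where $\mathcal E^\dagger$ acts on the second factor. With $y_j=\mathrm{Tr}_{\rm out}(CY_j)$ one has $B_j|\psi\rangle=(\tau^{-1/2}y_j^\dagger\tau^{-1/2}\otimes I)|\psi\rangle$. Consequently
$$\langle\psi|\mathcal E^\dagger(X_jX_l)-B_jB_l|\psi\rangle=Z_{lj},\qquad\langle\psi|\partial_l\mathcal E^\dagger(X_j)|\psi\rangle=\delta_{jl}.$$

Consider the symmetric subspace of $\ell$ copies of the space containing $\psi$. Let $\hat n$ count the factors orthogonal to $\psi$, and let $f=\max(n_0-\hat n,0)$ with $n_0<\ell$. The probe $\Psi$ is the normalized vectorization of $f$, with a reference copy of the symmetric subspace.

Let a tilde denote $\ell^{-1/2}$ times the sum over the copies. On the output define $X'_j=\tilde X_j-\tilde B_j^T$, where the transpose acts on the reference. These observables have mean zero at $\theta$. Their second moments are
$$\langle X'_jX'_l\rangle=\langle\Psi|(\tilde B_j-\tilde B_j^T)(\tilde B_l-\tilde B_l^T)|\Psi\rangle+\mathrm{Tr}\,\Omega\,[\mathcal E^\dagger(X_jX_l)-B_jB_l],$$
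where $\Omega$ is the one-copy marginal of $\Psi$. It satisfies $\langle\psi|\Omega|\psi\rangle\ge1-n_0/\ell$.

The vector $(\tilde B_j-\tilde B_j^T)\Psi$ has norm $\|[\tilde B_j,f]\|_2/\|f\|_2$. This vanishes if the input dimension $d$ is one. Otherwise put $\nu=d^2-1$. The eigenspace $\hat n=n$ has dimension $\binom{n+\nu-1}n$. The operator $\tilde B_j$ changes $n$ by at most one, and its raising part has norm $O(\sqrt{n+1})$ on that eigenspace. Thus, uniformly in $\ell$,
$$\|[\tilde B_j,f]\|_2^2=O(n_0^{\nu+1}),\qquad\|f\|_2^2\ge\mathrm{const}\cdot n_0^{\nu+2}.$$

Take $n_0$ large and then $\ell$ large. The matrix $Z'_{jl}=\langle X'_jX'_l\rangle$ then satisfies $Z'<I/r'$, and $\ell^{-1/2}\partial_l\langle X'_j\rangle$ is as close to $\delta_{jl}$ as we wish.

*Step 2: the measurement.* Choose $s>0$ with $(1/r'-s^2)I-Z'\ge0$, and write this matrix as the Gram matrix of vectors $\phi_j\perp|0\rangle$. Attach an ancilla in the state $|0\rangle$ and put
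$$O_j=X'_j+|\phi_j\rangle\langle0|+|0\rangle\langle\phi_j| .$$
Then $\langle O_jO_l\rangle=(1/r'-s^2)\delta_{jl}$. In particular $\langle[O_j,O_l]\rangle=0$.

Take $L$ copies of this system, and let $\tilde O_j$ be $L^{-1/2}$ times the sum of $O_j$ over them. Measure $\tilde O_1,\dots,\tilde O_k$ in turn, with Kraus operators
$$K_j(x)=(2\pi s^2)^{-1/4}e^{-(x-\tilde O_j)^2/4s^2}.$$
For any operator $Q$, Gaussian integration gives
$$\int K_jQK_j\,dx=\mathcal D_j(Q),\quad\int xK_jQK_j\,dx=\tfrac12\mathcal D_j(\tilde O_jQ+Q\tilde O_j),\quad\int x^2K_j^2\,dx=\tilde O_j^2+s^2 .$$
Here $\mathcal D_j$ is conjugation by $e^{i\xi_j\tilde O_j}$, averaged over a centered normal variable $\xi_j$ of variance $1/4s^2$.

For fixed $\xi$ these conjugations act copy by copy. They replace $O_j$ by
$$O_j+iL^{-1/2}\sum_{l<j}\xi_l[O_l,O_j]+O(|\xi|^2/L),$$
whose mean at $\theta$ is $O(|\xi|^2/L)$. Averaging over $\xi$, we find that as $L\to\infty$ the outcomes satisfy
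$$E[x_jx_l]\to\delta_{jl}/r',\qquad L^{-1/2}\partial_lE[x_j]\to\partial_l\langle X'_j\rangle .$$

For fixed $L$, rounding $x$ to a sufficiently large and fine finite grid changes these quantities arbitrarily little. The classical Cramér–Rao inequality then gives $F>\ell LrI$. Take $m=\ell L$. $\square$

Third, we remove the dependence on the unknown parameter.

**Lemma 3.** *Part (ii) of Theorem 1 holds.*

**Proof:** We recall the argument for a fixed experiment [9, 10]. Let its outcome distributions $\pi_\theta$ be strictly positive and identifiable. Suppose that the relative frequencies $f$ have Kullback–Leibler divergence $K(f\|\pi_\theta)=O(\epsilon^2)$.

The maximum likelihood estimate satisfies $K(f\|\pi_{\hat\theta})\le K(f\|\pi_\theta)$, so $\hat\theta-\theta=O(\epsilon)$. Expand the divergence to second order. Up to $o(\epsilon)$, the vector $(\hat\theta-\theta)\cdot\partial\pi$ is then the orthogonal projection of $f-\pi_\theta$ onto the tangent space, in the Fisher metric. Hence
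$$\tfrac12(\hat\theta-\theta)\cdot F(\hat\theta-\theta)\le K(f\|\pi_\theta)+o(\epsilon^2).$$
By Sanov's theorem, $F\ge mrH$ thus implies a rate of at least $mr$ per repetition.

For each $\theta_0\in\Theta^o$, Lemma 2 gives an experiment with $F>m(1-\eta)r^*H$ at $\theta_0$. Mix in a small fraction of an informationally complete experiment and a little uniform outcome noise. The inequality survives, and the distributions become identifiable and strictly positive. By Lemma 1(c), the inequality holds in a neighborhood of $\theta_0$.

Cover $\Theta^o$ by a locally finite family of compact sets $S_i$, each lying in one of these neighborhoods. Spend $\lceil\eta N\rceil$ uses on a fixed informationally complete experiment. Select the first $i$ for which $S_i$ contains the pilot estimate, or $i=1$ if there is none. Repeat experiment $i$ on the remaining uses and apply maximum likelihood to these data.

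Each $\theta\in\Theta^o$ has a neighborhood that meets only finitely many $S_i$, all containing $\theta$. The pilot estimate leaves this neighborhood with exponentially small probability, and that exponent does not depend on $\epsilon$. Therefore $r_T(\theta)\ge(1-\eta)^2r^*(\theta)$. Since $\eta$ is arbitrary, (ii) follows. $\square$

### 2. Three lemmas for the converse

Fix a sequence of testers. For any matrix $B\ge0$ and function $\varphi\ge0$ of the estimate, write
$$E_B[\varphi]=\int\varphi(\hat\theta)\,\mathrm{Tr}[T_N(d\hat\theta)B^{\otimes N}].$$
This is monotone in $B$. Moreover,
$$E_B[1]\le\|\mathrm{Tr}_{\rm out}B\|^N,\tag{A3}$$
because $B/\|\mathrm{Tr}_{\rm out}B\|$ can be completed to a process by adding a positive semidefinite matrix.

Fourth, we compare nearby processes, using the classical simulation method of [19].

**Lemma 4.** *Let $C,C'$ be processes with $C\ge c_0I>0$ and $\kappa:=\|C'-C\|/c_0\le1$. For $\alpha>1$,*
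$$E_{C'}[\varphi]\le E_C[\varphi^\alpha]^{1/\alpha}\exp\frac{N\alpha\kappa^2}{2(\alpha-1)} .$$

**Proof:** We may assume $\kappa>0$. The matrices $C\pm(C'-C)/\kappa$ are processes. Their mixture with equal weights is $C$, and their mixture with weights $(1\pm\kappa)/2$ is $C'$. By Eq. (1), the two laws of $\hat\theta$ are therefore obtained from $N$ independent signs through the same Markov kernel.

Apply Hölder's inequality with conjugate exponent $\alpha'=\alpha/(\alpha-1)$. The $\alpha'$-th moment of the likelihood ratio of the signs is at most $\cosh(\alpha'\kappa)^N\le e^{N\alpha'^2\kappa^2/2}$. $\square$

Fifth, we bound the moment generating function. The set on which $r_T>r^*$ is covered by the countably many sets
$$\mathcal S_{c,j}=\{\theta\in\Theta^o;\ r^*(\theta)<c,\ R_T(\theta,\epsilon)\ge c\epsilon^2\text{ for all }\epsilon<1/j\},$$
with $c$ rational. They are Borel sets, since by monotonicity it suffices to test rational $\epsilon$.

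Suppose that (i) fails. Then one of these sets, say $\mathcal S$, contains a point $\theta_0$ of Lebesgue density one. Choose coordinates with $\theta_0=0$ and $H_0=I$, and fix $c_1$ with $r^*(0)<c_1<c$.

**Lemma 5.** *Let $h,u\in\mathbf R^k$ depend on $t$ and be $O(t)$ as $t\to0$. Then for $C'=C_h$,*
$$\varlimsup_{N\to\infty}\frac1N\log E_{C'}[e^{Nu\cdot\hat\theta}]\le u\cdot h+\frac{|u|^2}{2c_1}+o(t^2).\tag{A4}$$
*In case (A) the same holds for any processes $C'=C_h+o(t)$.*

**Proof:** Fix $c_2\in(c_1,c)$. By the assumptions on $\Delta$, there is $s_0>0$ such that
$$\varlimsup_{N\to\infty}\frac1N\log P^{(N)}_\theta(|\hat\theta-\theta|>s)\le-\frac{c_2s^2}2\tag{A5}$$
for all $\theta\in\mathcal S$ near $0$ and all $s\le s_0$. The set $\Theta$ is bounded. Dividing it into thin shells around $\theta$ shows that, for small $|u|$, the left side of Eq. (A4) with $C'=C_\theta$ is at most $u\cdot\theta+|u|^2/2c_2$.

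*Case (A).* Since $0$ is a density point, there is $\theta\in\mathcal S$ with $|\theta-h|=o(t)$. Apply Lemma 4 to $C_\theta$ and $C'$, with $\alpha=c_2/c_1$ and $\kappa=o(t)$.

*Case (B).* Let $V$ be an isometry onto the support of $\rho_0$, and put
$$A(\theta)=(V^\dagger\rho_\theta V)^{-1/2}V^\dagger\rho_\theta .$$
This matrix has full row rank, satisfies $A^\dagger A=\rho_\theta$, and extends holomorphically to complex $\theta$ near $0$.

Fix a small $\delta>0$. We show that Eq. (A5) holds at $\theta=h$, with $c_1$ in place of $c_2$, for $\delta t\le s\le s_1$. Here $s_1>0$ does not depend on $t$. The shell argument then gives Eq. (A4) with an error $O(\delta t^2)$, which suffices because $\delta$ is arbitrary.

The ball of radius $\delta s$ around $h$ lies within distance $O(s)$ of $0$. So the fraction of it occupied by $\mathcal S$ tends to one, uniformly, as $s_1\to0$. By polar coordinates, the same is true for a suitably chosen diameter $\{h+ze;\ -\delta s<z<\delta s\}$.

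For complex $z$ put $B(z)=A(h+ze)^\dagger A(h+ze)$. The function $\log\mathrm{Tr}\,B(z)$ vanishes for real $z$, so it equals $g\,\mathrm{Im}\,z+O(|z|^2)$ for some real $g$. Define
$$w_N(z)=\frac1N\log E_{B(z)}\big[1_{|\hat\theta-h|>s}\big]-g\,\mathrm{Im}\,z .$$
This is subharmonic, because the logarithm of the norm of a holomorphic vector is subharmonic. On the disc $|z|\le\delta s$ it is at most $O(\delta^2s^2)$. At points of the diameter that lie in $\mathcal S$, Eq. (A5) gives $\varlimsup w_N\le-c_2(1-\delta)^2s^2/2$.

Bound $w_N(0)$ by its mean over a small circle, and bound the values there by Poisson integrals over the two half discs. This gives $w_N(0)\le\int w_N\,d\mu$ for a probability measure $\mu$ that is fixed up to scaling. It is absolutely continuous on the diameter and has mass at least $1-\delta$ there. For small $s_1$, the points in $\mathcal S$ therefore carry mass at least $1-2\delta$. Fatou's lemma gives $\varlimsup w_N(0)\le-c_1s^2/2$ when $\delta$ is small. $\square$

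Sixth, we state a Phragmén–Lindelöf inequality. It concerns quadratic growth in a quadrant, the critical case that also underlies Hardy's uncertainty theorem [20].

**Lemma 6.** *Let $U_N$ be continuous, subharmonic and uniformly bounded above on the half strip $\{x+iy;\ x\le x_0,\ 0\le y\le\pi/2\}$. Suppose that, for all $x\le x_0$,*
$$\varlimsup_NU_N(x)\le e^{2x}b_0(x),\qquad\varlimsup_NU_N\big(x+\tfrac{i\pi}2\big)\le e^{2x}b_1(x),\qquad\varlimsup_NU_N\big(x+\tfrac{i\pi}4\big)\ge-Ke^{2x},$$
*with $b_0,b_1$ bounded and continuous and $K$ constant. Then $\int_{x_1}^{x_0}(b_0+b_1)\,dx$ is bounded below as $x_1\to-\infty$.*

**Proof:** The map $\zeta\mapsto e^{2\zeta}$ takes the half strip to a half disc. Consider harmonic measure seen from the point $i\varrho$, where $\varrho=e^{2x_1}$. The arc has mass $O(\varrho)$, and the density at the point $s$ of the diameter is $\varrho/\pi(s^2+\varrho^2)+O(\varrho)$. The Poisson inequality and Fatou's lemma give
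$$-K\varrho\le O(\varrho)+\frac{2\varrho}\pi\int_{-\infty}^{x_0}\frac{e^{4x}}{e^{4x}+e^{4x_1}}\,(b_0+b_1)\,dx .$$
The weight in this integral differs from the indicator of $x>x_1$ by a function of bounded $L^1$ norm. $\square$

### 3. Proof of the converse

We construct functions that contradict Lemma 6. Write $\zeta=x+iy$ and $t=e^x$. For $\beta\in(0,1)$ put
$$\gamma=\frac1\pi\log\frac pq,\qquad e_\pm(\zeta)=e^{(1\pm i\gamma)\zeta}.$$
On the lower edge $y=0$ we have $e_\pm=te^{\pm i\gamma x}$. On the upper edge $y=\pi/2$ we have $e_\pm=i(q/p)^{\pm1/2}te^{\pm i\gamma x}$. Hence
$$|e_+(x)|^2+|e_+(x+\tfrac{i\pi}2)|^2=\frac{t^2}p,\qquad|e_-(x)|^2+|e_-(x+\tfrac{i\pi}2)|^2=\frac{t^2}q .\tag{A6}$$
These are the weights in Eq. (4).

In case (A), take $\beta_i,a_i,D_{i\pm}$ from Lemma 1(b) with $c_*:=\|M\|<c_1$. In case (B), take a single $\beta\in(0,1)$ and a unit vector $a$ with $c_*:=a^\dagger F^\beta a<c_1$. Define
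$$h(\zeta)=\sum_i(e_{i+}a_i+e_{i-}\bar a_i),\qquad v(\zeta)=-2c_1\sum_i(p_ie_{i+}a_i+q_ie_{i-}\bar a_i).$$
On the lower edge, $h$ is real and $\mathrm{Re}\,v=-c_1h$. On the upper edge, $\mathrm{Re}\,v=0$. The frequencies $\pm\gamma_i$ are distinct, so $|h(x)|^2/2t^2$ is a trigonometric polynomial in $x$ with mean value one.

Below we choose a holomorphic matrix function $A(\zeta)$. Put $B=A^\dagger A$ and
$$U_N(\zeta)=\frac1N\log E_{B(\zeta)}\big[e^{N\,\mathrm{Re}\,v(\zeta)\cdot\hat\theta}\big].$$
The expectation is the squared norm of the holomorphic vector $e^{Nv\cdot\hat\theta/2}A^{\otimes N}$ in the $L^2$ space of $T_N$. So $U_N$ is subharmonic. It is uniformly bounded above by Eq. (A3). We will show that, as $t\to0$,
$$\varlimsup_NU_N(x)\le-\tfrac{c_1}2|h(x)|^2+o(t^2),\tag{A7}$$
$$\varlimsup_NU_N(x+\tfrac{i\pi}2)\le t^2b(x)+o(t^2),\tag{A8}$$
$$\varliminf_NU_N(x+\tfrac{i\pi}4)\ge-O(t^2),\tag{A9}$$
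where $b$ is a trigonometric polynomial with mean value $c_*$.

*Case (A).* Put $P(\zeta)=\sum_i(e_{i+}D_{i+}+e_{i-}D_{i-}^\dagger)$. Then $\mathrm{Tr}_{\rm out}P=0$, and $P+P^\dagger=h\cdot\partial C$ on the lower edge.

On the lower and upper edges, $\mathrm{Tr}_{\rm out}(P^\dagger C^{-1}P)$ equals finite sums
$$t^2\sum_\omega W_\omega e^{i\omega x}\qquad\text{and}\qquad t^2\sum_\omega W'_\omega e^{i\omega x},$$
respectively. By Eq. (A6), $W_0+W'_0=M$.

We cancel the oscillating terms with an input operator $G(\zeta)=\sum_\omega G_\omega e^{(2+i\omega)\zeta}$. Take $G_0=-W_0/2$. For $\omega>0$, solve the nonsingular linear system
$$G_\omega+G_{-\omega}^\dagger=-W_\omega,\qquad e^{-\pi\omega/2}G_\omega+e^{\pi\omega/2}G_{-\omega}^\dagger=W'_\omega .$$
Now define $A=C^{-1/2}(C+P+CG)$. Then
$$B=C+P+P^\dagger+P^\dagger C^{-1}P+CG+G^\dagger C+O(t^3).$$
By construction, $\mathrm{Tr}_{\rm out}B$ equals $I+O(t^3)$ on the lower edge, $I+t^2M+O(t^3)$ on the upper edge, and $I+O(t^2)$ in between. Equation (A3) gives Eq. (A8) with $b=\|M\|$.

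For small $t$, the matrix
$$C'=B+(I-\mathrm{Tr}_{\rm out}B)\otimes I/d_{\rm out}$$
is a process close to $C>0$. Hence $(1-\delta)C'\le B\le(1+\delta)C'$ with $\delta=O(\|\mathrm{Tr}_{\rm out}B-I\|)$. Replacing $B$ by $C'$ thus changes $U_N$ by $O(t^3)$ on the lower edge and by $O(t^2)$ elsewhere.

On the lower edge, $C'=C_h+o(t)$. Lemma 5 with $u=-c_1h$ gives Eq. (A7).

For Eq. (A9), put $\varphi=e^{N\,\mathrm{Re}\,v\cdot\hat\theta}$. Lemma 4, with the roles of $C$ and $C'$ exchanged, gives
$$E_C[\varphi^{1/2}]\le E_{C'}[\varphi]^{1/2}e^{O(Nt^2)} .$$
The left side is at least $e^{-o(N)}$, since $\hat\theta\to0$ in probability at the point $0\in\mathcal S$. This proves Eq. (A9).

*Case (B).* Extend the factor from Lemma 5 to $A(\theta,\Lambda)=e^{i\Lambda}A(\theta)$, where $\Lambda$ is a complex square matrix. Then $A^\dagger A=\rho_\theta$ whenever $\theta$ is real and $\Lambda$ is Hermitian. Write $A_0=A(0,0)$.

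Let $Q$ solve $a\cdot\partial\rho=p\rho Q+qQ\rho$, and put $P_+=pA_0Q$ and $P_-=qA_0Q^\dagger$. Then $\mathrm{Tr}\,\rho Q=0$, and
$$A_0^\dagger P_++P_-^\dagger A_0=a\cdot\partial\rho,\qquad\mathrm{Tr}[A_0^\dagger P_\pm]=0,\qquad\frac{\|P_+\|_2^2}p+\frac{\|P_-\|_2^2}q=c_* .$$
The pair $(a\cdot\partial A,\ \bar a\cdot\partial A)$ also solves the first of these equations. Since $A_0$ has full row rank, the two solutions differ by $(i\Lambda_0A_0,\ i\Lambda_0^\dagger A_0)$ for some $\Lambda_0$. Therefore
$$A(\zeta):=A\big(h(\zeta),\ e_+\Lambda_0+e_-\Lambda_0^\dagger\big)=A_0+e_+P_++e_-P_-+O(t^2).$$
On the lower edge $B=\rho_h$ exactly, so Lemma 5 gives Eq. (A7).

Expanding to second order gives
$$\mathrm{Tr}\,B=1+\|e_+P_++e_-P_-\|_2^2+\mathrm{Re}\,(g_+e_+^2+g_-e_-^2+g_0e^{2\zeta})+O(t^3)$$
with constants $g_\pm,g_0$. On either edge the terms with $g_\pm$ oscillate, while $e^{2\zeta}$ has opposite signs on the two edges. On the lower edge, $\mathrm{Tr}\,B=1$. By Eq. (A6), the coefficient of $t^2$ on the upper edge therefore has mean value $c_*$. This proves Eq. (A8).

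Finally, with $\varphi$ as above, the Cauchy–Schwarz inequality gives
$$|\mathrm{Tr}\,A_0^\dagger A|^{2N}\le E_{\rho_0}[1/\varphi]\,E_B[\varphi].$$
Here $\mathrm{Tr}\,A_0^\dagger A=1+O(t^2)$. Lemma 5 with $h=0$ bounds the exponent of $E_{\rho_0}[1/\varphi]$ by $O(t^2)$. This proves Eq. (A9).

*Conclusion.* Put $\eta=(c_1-c_*)/3>0$. For $x_0$ sufficiently negative, Eqs. (A7)–(A9) verify the hypotheses of Lemma 6 with
$$b_0=-c_1\frac{|h|^2}{2t^2}+\eta,\qquad b_1=b+\eta .$$
The sum $b_0+b_1$ is a trigonometric polynomial with mean value $-\eta$. Its integral over $[x_1,x_0]$ tends to $-\infty$ as $x_1\to-\infty$, contrary to Lemma 6. Hence every $\mathcal S_{c,j}$ is a null set. This proves (i) and completes the proof of Theorem 1. $\square$
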